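# Limits of Scenario Cuts in Robust Portfolio Selection with a General Utility Set

Claude

*Autonomous unpublished manuscript*

## Abstract

Maximizing worst-case expected utility over a set of nonconcave utilities leads to the mixed integer linear program of Hu, Bansal and Mehrotra, whose relaxation has responded poorly to cutting planes. We determine how far this relaxation can be improved by *all* valid inequalities in the portfolio weights and the binary variables of at most $s$ scenarios. We assume positive continuous bounds on the marginal utility and a Slater condition, and we let the number of sampled targets tend to infinity.

For a fixed number $J\ge3$ of assets, these cuts come within $O((\log s/s)^{J/(2J-4)})$ of the bound obtained with no restriction on $s$. We show that this rate is optimal, up to logarithmic factors, for every utility set with an irredundant upper bound on a moment. This includes the set of the original case study. For such sets, accuracy $\epsilon$ requires in the worst case cuts that couple $\epsilon^{-(2-4/J)}$ scenarios, up to logarithmic factors. With two assets, pairs of scenarios suffice.

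For suitable sets elicited by standard gambles, the lower bound extends to dense disjunctive cuts that use the integrality of at most $s$ scenarios. If the number of assets may grow, such cuts can leave the linear programming bound unchanged even when $s$ is a constant fraction of all scenarios.

**Key Words:** Expected Utility Maximization, Preference Robust Optimization, Sparse Cutting Planes, Lower Bounds, Portfolio Optimization

## 1 Introduction

A utility assessment rarely identifies the utility function of a decision maker (DM). It leaves a set $\mathfrak U$ of candidates, and a cautious DM evaluates a random outcome by its smallest expected utility over this set (Armbruster and Delage (2015); Hu and Mehrotra (2015)). With $J$ assets and $K$ scenarios, the resulting portfolio model is

$$z^*:=\max_{x\in\mathcal X}\ \min_{u\in\mathfrak U}\ \sum_{k=1}^K p_k\,u(\xi_k(x)),\qquad \mathcal X:=\Big\{x\in\mathbb R^J_+ \ \Big|\ \sum_j x_j=1\Big\}. \tag{RVM}$$

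Here $p_k>0$ is the probability of scenario $k$, and the outcome $\xi_k$ is linear and maps $\mathcal X$ into $[0,1]$. We call these data a *market*.

Hu, Bansal and Mehrotra (2015) describe $\mathfrak U$ by bounds on the marginal utility and finitely many auxiliary conditions, without requiring concavity. They sample $N$ target levels and obtain a mixed integer linear program (MILP) with $N$ binary variables per scenario. In their experiments most of the solution time is spent on proving optimality. Single-scenario mixing inequalities do not change the linear programming (LP) bound (their Remark 4.5), and Gomory cuts reduce the average gap only from 7.32% to 5.38% (their Remark 6.1). They leave more efficient methods to future research.

In this paper we ask what can be gained from inequalities that couple several scenarios. Let $z_s$ be the bound obtained, as $N\to\infty$, from all valid inequalities in $x$ and the binary variables of at most $s$ scenarios. Let $z_\infty\ge z^*$ be the bound with no restriction on $s$, and put

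$$\beta_J:=\frac12+\frac1{J-2}=\frac{J}{2J-4},\qquad J\ge3. \tag{1.1}$$

Under Assumptions (A1) and (A2) of Section 2, we obtain the following results.

(i) For fixed $J\ge3$, every market satisfies $z_s-z_\infty=O((\log s/s)^{\beta_J})$, uniformly in $K$. For $J=2$, we have $z_2=z_\infty$.

(ii) For fixed $J\ge3$ and every fixed $\mathfrak U$ with an irredundant upper bound on a moment, some markets have $z_s-z_\infty=\Omega(s^{-\beta_J}(\log s)^{-6})$.

(iii) For sets given by standard gambles, whose number may depend on $s$, a lower bound with the same exponent holds for all disjunctive cuts on $s$ scenarios. It needs only $O(s\log^3s)$ equally likely scenarios.

(iv) For sets of this kind and markets with $O(s)$ assets and scenarios, the disjunctive cuts may close none of the LP gap.

### 1.1 Literature Review on Sparse Cutting Planes

Dey et al. (2015) study how well sparse inequalities approximate a polytope. The closest work to ours is Dey et al. (2018), from which we take the idea of adding all cuts supported on prescribed blocks of variables. Their bounds are multiplicative and are determined by an interaction graph. For two-stage packing problems, for example, single-scenario cuts have the tight ratio $(2K-1)/K$. These bounds do not use the dimension of the first-stage decision, which governs our rate.

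Bounds from groups of scenarios are studied by Mak et al. (1999) and Sandıkçı et al. (2013). Combined with standard sampling estimates, they give a rate of order $s^{-1/2}$ (Remark 3.3). Grouped convex hulls also appear in neural network verification (Singh et al. (2019)), where Mao et al. (2024) prove that they are incomplete. In preference robust optimization, later work such as Wu et al. (2023) bounds the error of discretizing the utility, which is separate from the relaxation gap studied here. We know of no earlier matching upper and lower rates in $s$ at fixed dimension.

Our upper bound uses stratified sampling in the manner of Makovoz (1996). A count of resolvable directions similar to ours underlies the ridge approximation rates of Maiorov (1999). Our lower bounds combine the projection-slice principle of tomography with the Kashin-type theorems of Guédon et al. (2008) and Litvak et al. (2005).

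### 1.2 Organization of this paper

Section 2 defines the cuts and interprets them through random portfolios. Section 3 proves the upper bounds. Section 4 gives the lower bounds for a fixed number of assets, and Section 5 lets that number grow. Section 6 applies the results to the utility set of the original case study and concludes. Known results and two auxiliary proofs are in the appendices.

## 2 Scenario Cuts: Assumptions and Properties

The utility set consists of the absolutely continuous functions on $[0,1]$ such that

$$u(0)=0,\quad u(1)=1,\quad g_1\le u'\le g_2\ \text{a.e.},\quad \int_0^1\varphi^i\,du\le c_i,\quad i=1,\dots,M. \tag{2.1}$$

We make two assumptions throughout.

**(A1).** The functions $g_1,g_2$ are continuous, with $0<\underline g\le g_1\le g_2\le\overline g$ for constants $\underline g,\overline g$. The $\varphi^i$ are bounded Borel functions.

**(A2).** There are $\hat u\in\mathfrak U$ and $\delta>0$ with $g_1+\delta\le\hat u'\le g_2-\delta$ a.e. and $\int\varphi^i d\hat u\le c_i-\delta$ for all $i$.

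Let $\zeta_1>\dots>\zeta_N$ be an ordered iid uniform sample on $[0,1]$, and let $\zeta_{N+1}=0$. With its binary variables complemented, formulation (4.10) of Hu et al. (2015) reads

$$\begin{aligned}
\max\ \ &\frac1N\sum_{j}\big(g_1(\zeta_j)v_j^+-g_2(\zeta_j)v_j^-\big)-\lambda_0-\sum_{i=1}^Mc_i\lambda_i\\
\text{s.t. }\ &v_j^+-v_j^-\le\sum_kp_kq_{kj}+\lambda_0+\sum_{i=1}^M\lambda_i\varphi^i(\zeta_j),&&j=1,\dots,N,\\
&\sum_j(\zeta_j-\zeta_{j+1})q_{kj}\le\xi_k(x),\quad q_{k1}\le\dots\le q_{kN},&&k=1,\dots,K,\\
&x\in\mathcal X,\quad q\in\{0,1\}^{K\times N},\quad v^\pm\ge0,\quad\lambda_1,\dots,\lambda_M\ge0 .
\end{aligned}\tag{2.2}$$

For a monotone binary vector $q_k$, the scenario constraint says that $q_{kj}\le\mathbf 1\{\xi_k(x)\ge\zeta_j\}$ for all $j$.

An ***$s$-scenario cut*** is a valid linear inequality in $(x,q)$ whose nonzero $q$-coefficients belong to at most $s$ scenarios. Let $z_{s,N}$ be the value of the LP relaxation with all such cuts added.

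An ***$s$-scenario disjunctive cut*** is a linear inequality, in any of the variables, that remains valid when integrality in (2.2) is imposed only on some set of at most $s$ scenarios. This class contains the $s$-scenario cuts. It also contains all lift-and-project, split and multi-branch split cuts derived from (2.2) by a disjunction on at most $s$ scenarios. Let $z^D_{s,N}\le z_{s,N}$ be the resulting bound, and let $z_s^D:=\liminf_Nz^D_{s,N}$.

### 2.1 The Large-Sample Limit

For a law $\nu$ on $[0,1]$, write $\bar F_\nu(t)=\nu([t,1])$ and $V(\nu)=\min_{u\in\mathfrak U}\int u\,d\nu$. For increasing, absolutely continuous $u$ with $u(0)=0$ and $u(1)=1$, we have $\int u\,d\nu=\int\bar F_\nu u'\,dt$. Hence

$$\Big|\int u\,d\nu-\int u\,d\nu'\Big|\le\|\bar F_\nu-\bar F_{\nu'}\|_\infty. \tag{2.3}$$

We write $\nu\le_1\nu'$ if $\bar F_\nu\le\bar F_{\nu'}$. We write $\nu\le_2\nu'$ if $\int(t-y)_+\,\nu(dy)\ge\int(t-y)_+\,\nu'(dy)$ for all $t\in[0,1]$. In these relations a random variable stands for its law.

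A family of laws $(\nu_1,\dots,\nu_K)$ is ***$s$-consistent*** if there is $\bar x\in\mathcal X$ such that every set $S$ of at most $s$ scenarios admits a random portfolio $X_S\in\mathcal X$ with

$$\mathbb EX_S=\bar x,\qquad\nu_k\le_1\xi_k(X_S)\quad\text{for }k\in S. \tag{2.4}$$

The family is ***strongly $s$-consistent*** if $X_S$ can be chosen to satisfy also $\nu_k\le_2\xi_k(X_S)$ for $k\notin S$.

**Proposition 2.1** *Almost surely, the value of (2.2) converges to $z^*$, and $z_{s,N}$ converges to*

$$z_s:=\sup\Big\{V\Big(\sum_kp_k\nu_k\Big)\ \Big|\ (\nu_k)\text{ is }s\text{-consistent}\Big\}.$$

**Proposition 2.2** *Suppose that $\mathfrak U$ has a pointwise least element $\underline u$, and that $(\nu_k)$ is strongly $s$-consistent. Then $z_s^D\ge\sum_kp_k\int\underline u\,d\nu_k$ almost surely.*

The proofs are in Appendices B and C. For $s\ge K$, the value $z_s$ is the best robust value of a random portfolio. Since $\mathfrak U$ is convex and compact in the uniform norm, the minimax theorem identifies this value as

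$$z_\infty=\min_{u\in\mathfrak U}\max_{x\in\mathcal X}\sum_kp_ku(\xi_k(x)). \tag{2.5}$$

Thus $z^*\le z_\infty\le z_s$. No inequality in $(x,q)$ can reduce the difference $z_\infty-z^*$, and this difference is zero when $\mathfrak U$ has a least element.

Below we put $d=J-1$ and fix an affine isometry $P$ from the affine hull of $\mathcal X$ onto $\mathbb R^d$ that maps the barycenter to $0$. The set $P(\mathcal X)$ contains the ball of radius $1/J$ and lies in the unit ball.

## 3 Rate of Convergence of the Scenario-Cut Bound

We begin with two assets.

**Proposition 3.1** *If $J=2$, then $z_2=z_\infty$.*

*Proof:* Write a random portfolio as $X=(Y,1-Y)$. If $\xi_k$ increases with $Y$, the condition $\nu_k\le_1\xi_k(X)$ says that the quantile function of $Y$ lies above a certain quantile function $A_k$. If $\xi_k$ decreases, the condition says that it lies below a quantile function $B_k$. Constant scenarios place no condition on $Y$.

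For a 2-consistent family, we have $A_k\le B_l$, $A_k\le1$ and $B_l\ge0$ for all $k,l$. Hence $\max\{0,\max_kA_k\}$ is the quantile function of a random $Y\in[0,1]$ that meets all the conditions at once. $\square$

**Theorem 3.2** *Let $J\ge3$. There is $C=C(J,\underline g,\overline g)$ such that, for every $J$-asset market and every $s\ge2$,*

$$z_s-z_\infty\le C\Big(\frac{\log s}{s}\Big)^{\beta_J}.$$

The proof groups the scenarios by the direction of their return vectors and uses one scenario in each group as a control variate. Since (2.4) is only an inequality, the laws $\nu_k$ may have slack. The lower bound on the marginal utility pays for this slack.

*Proof:* We may assume that $s$ is large, because the gap is at most 1. Let $u$ attain the minimum in (2.5), and extend it to $\mathbb R$ with slope $\underline g$. Let $(\nu_k)$ be $s$-consistent. It suffices to bound $\sum_kp_k\int u\,d\nu_k-z_\infty$.

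*Step 1: normalization.* Write $\xi_k(x)=b_k+a_k\,\theta_k\cdot P(x)$, with $|\theta_k|=1$ and $0\le a_k\le J$. A scenario with $a_k=0$ has $\int u\,d\nu_k\le u(b_k)$ and can be omitted. Move any mass of $\nu_k$ below $\min_{\mathcal X}\xi_k$ up to that point. This preserves (2.4) and does not decrease $\int u\,d\nu_k$. Then $\nu_k$ is the law of $b_k+a_kT_k$ for some $T_k\in[-1,1]$.

Put $w_k=p_ka_k$ and $f_k(t)=(u(b_k+a_kt)-u(b_k))/a_k$. Then $\sum_kw_k\le J$, and $f_k$ has slopes in $[\underline g,\overline g]$. The quantity to be bounded is

$$\Pi-\max_{y\in P(\mathcal X)}\Phi(y),\qquad\Pi:=\sum_kw_k\mathbb Ef_k(T_k),\quad\Phi(y):=\sum_kw_kf_k(\theta_k\cdot y).$$

At a cost of $O(s^{-2})$, we replace each $f_k$ by its piecewise linear interpolant on $2s^2$ equal subintervals of $[-1,1]$.

Define the slack $e_k:=\theta_k\cdot P(\bar x)-\mathbb ET_k\ge0$, and let $Y_S=P(X_S)$. For $k\in S$ and Lipschitz $f$,

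$$\mathbb Ef(\theta_k\cdot Y_S)-\mathbb Ef(T_k)=\int_{-1}^1f'(t)\big[\Pr\{\theta_k\cdot Y_S\ge t\}-\Pr\{T_k\ge t\}\big]dt\ \ge\ e_k\operatorname{ess\,inf}f'. \tag{3.1}$$

The inequality holds because the bracket is nonnegative and integrates to $e_k$.

*Step 2: a random set of scenarios.* Let $m_0=\lceil(\overline g/\underline g)^2\log(4s^2)\rceil$. Partition the unit sphere of $\mathbb R^d$ into at most $s/(2m_0+4)$ cells of diameter at most

$$h=O\big((\log s/s)^{1/(d-1)}\big).$$

Group the scenarios by the cell containing $\theta_k$. For a nonempty group $G$, let $w_G=\sum_{k\in G}w_k$. Choose an *anchor* in $G$ with the least slack, and denote its data by $\theta_G,T_G,e_G$.

From each group draw $m_G=m_0+\lceil sw_G/(2J)\rceil$ scenarios independently, with probabilities $w_k/w_G$. Let $\hat w_k$ be $w_G/m_G$ times the number of draws of $k$, so that $\hat w_k$ has mean $w_k$. The anchors and the drawn scenarios form a set $S$ with $|S|\le s$. Define

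$$D_G(t)=\sum_{k\in G}(w_k-\hat w_k)f_k(t),\qquad E(y)=\sum_G\sum_{k\in G}(w_k-\hat w_k)\big[f_k(\theta_k\cdot y)-f_k(\theta_G\cdot y)\big].$$

Then

$$\Phi(y)=\sum_k\hat w_kf_k(\theta_k\cdot y)+\sum_GD_G(\theta_G\cdot y)+E(y).$$

Integrating against the law of $Y_S$ and applying (3.1), we obtain

$$\max\Phi\ge\sum_k\hat w_k\big(\mathbb Ef_k(T_k)+\underline g\,e_k\big)+\sum_G\big(\mathbb ED_G(T_G)-e_G\|D_G'\|_\infty\big)-\|E\|_\infty .$$

We now take the expectation $\mathbf E$ over the draws. Since $\mathbf ED_G=0$ and $\sum_{k\in G}w_ke_k\ge w_Ge_G$,

$$\max\Phi\ge\Pi+\sum_Ge_G\big(\underline g\,w_G-\mathbf E\|D'_G\|_\infty\big)-\mathbf E\|E\|_\infty. \tag{3.2}$$

*Step 3: the error terms.* Each of the $2s^2$ slopes of $D_G$ is a sum of $m_G$ independent centered terms, each with range at most $\overline gw_G/m_G$. Lemma A.5 gives

$$\mathbf E\|D_G'\|_\infty\le\overline g\,w_G\sqrt{\log(4s^2)/m_G}\le\underline g\,w_G .$$

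The sum over $G$ in (3.2) is therefore nonnegative.

For fixed $y$, the value $E(y)$ is also a sum of independent centered terms. Their squared ranges add up to at most

$$4\overline g^2h^2\sum_Gw_G^2/m_G\le8\overline g^2h^2J^2/s.$$

The function $E$ is $4J\overline g$-Lipschitz, and $P(\mathcal X)$ has an $s^{-2}$-net with at most $(3s^2)^d$ points. Lemma A.5 yields $\mathbf E\|E\|_\infty=O(h\sqrt{\log s/s}+s^{-2})$. Since $1/2+1/(d-1)=\beta_J\le3/2$, the theorem follows from (3.2). $\square$

**Remark 3.3** *Draw $s$ scenarios independently from $p$. By (2.4), $\sum_kp_k\int u\,d\nu_k$ is at most the expected optimal value of the sampled problem with utility $u$. Symmetrization and the contraction principle (Ledoux and Talagrand (1991)) then give $z_s-z_\infty=O(\overline g\sqrt{\log J/s})$, with an absolute constant. For fixed $J$, Theorem 3.2 improves this exponent by $1/(J-2)$.*

## 4 Lower Bounds for a Fixed Number of Assets

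We treat two kinds of auxiliary conditions. The first comes from standard gambles. Suppose that, for each $i$, the DM weakly prefers the sure amount $i/m$ to the lottery paying 1 with probability $i/m$ and 0 otherwise. With a band around the linear utility, the utility set is

$$\mathfrak U_m:=\{u\mid u(0)=0,\ u(1)=1,\ \tfrac12\le u'\le\tfrac32,\ u(i/m)\ge i/m\ \text{ for }0<i<m\}.$$

It satisfies (A1), and (A2) holds with $\hat u(t)=t+t(1-t)/4$. Put $h=1/m$ and

$$\omega(t):=\tfrac14-\operatorname{dist}(t,\mathbb Z)=\frac2{\pi^2}\sum_{j\ge1\text{ odd}}\frac{\cos2\pi jt}{j^2}. \tag{4.1}$$

The function $\omega$ is even, and $\omega(t+\frac12)=-\omega(t)$. Applying the slope bounds from the two neighboring grid points shows that $\mathfrak U_m$ has the least element

$$\underline u(t)=t-\tfrac12\operatorname{dist}(t,h\mathbb Z)=t-\tfrac h8+\tfrac h2\,\omega(t/h). \tag{4.2}$$

In particular, $z_\infty=z^*$ for these sets.

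**Theorem 4.1** *Let $J\ge3$. There are $c,C>0$, depending only on $J$, with the following property. For every $s\ge2$ there are a set $\mathfrak U_m$ and a $J$-asset market with at most $Cs\log^3s$ equally likely scenarios such that, almost surely,*

$$z_s\ \ge\ z_s^D\ \ge\ z^*+c\,s^{-\beta_J}(\log s)^{-5}.$$

The second kind is a moment condition, and here one utility set serves for all $s$. We call a condition *irredundant* if deleting it enlarges $\mathfrak U$.

**Theorem 4.2** *Let $J\ge3$. Suppose that $\mathfrak U$ has an irredundant auxiliary condition $\int t^r\,du\le c_1$, with $r\ge1$. There is $c=c(J,\mathfrak U)>0$ such that, for every $s\ge2$, some $J$-asset market has*

$$z_s\ \ge\ z_\infty+c\,s^{-\beta_J}(\log s)^{-6}.$$

Both proofs use two technical lemmas. The first constructs a random vector with prescribed small oscillations in many one-dimensional projections.

Let $n=d-1=J-2$. For a large integer $R$, put $L=\log R$ and $\sigma^2=dJL$. We call a quantity *negligible* if it is $O(R^{-2J})$, with a constant depending only on $J$. Let $Z\sim N(0,\sigma^2I_d)$. Let $B=C_0L$, where $C_0=C_0(J)$ is so large that $\mathbb E[(1+|Z|)\mathbf 1\{|Z|>B\}]$ is negligible. For $\alpha\in\mathbb Z^n$, let $a_\alpha=(\alpha,R)\in\mathbb R^d$, and let $\mathcal N_\alpha$ be the law of $a_\alpha\cdot Z$.

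**Lemma 4.3** *There is $C_1=C_1(J)\ge1$ such that, for large $R$, some set $A\subseteq\{1,\dots,R\}^n$ with $|A|\ge R^n/2$ has the following property. Let $(\eta_\alpha)_{\alpha\in A}$ be a real vector of Euclidean norm at most $1/(C_1L)$. Then there is a random vector $Y$ with $|Y|\le B$ and $\mathbb EY=0$ such that, for each $\alpha\in A$, the law of $a_\alpha\cdot Y$ is within negligible total variation distance of the measure*

$$(1+\eta_\alpha\cos2\pi t)\,\mathcal N_\alpha(dt).$$

*Proof:* Write $\mathbf e(t)=\exp(2\pi it)$. Apply Theorem A.1 to the characters $\mathbf e(\alpha\cdot y')$, $\alpha\in\{1,\dots,R\}^n$, of the torus $\mathbb R^n/\mathbb Z^n$, with $k=\lfloor R^n/2\rfloor$. We obtain a set $A$ such that $\|f\|_2\le C_1L\|f\|_1$ for all $f$ with spectrum in $A$.

On these functions, the functional $f\mapsto\sum_\alpha\eta_\alpha\hat f(\alpha)$ has norm at most 1 with respect to $\|\cdot\|_1$. The Hahn–Banach theorem gives a periodic function $\phi$ with $|\phi|\le1$ and $\hat\phi(\alpha)=\eta_\alpha$ for $\alpha\in A$. For $y=(y',y_d)\in\mathbb R^d$, define

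$$D(y)=1+\operatorname{Re}\big[\mathbf e(Ry_d)\phi(y')\big]=1+\operatorname{Re}\sum_{\alpha'\in\mathbb Z^n}\hat\phi(\alpha')\,\mathbf e(a_{\alpha'}\cdot y).$$

Then $0\le D\le2$ and $|\hat\phi|\le1$. The series converges in $L^2$ of the law of $Z$, because the periodized Gaussian density is bounded.

Fix $\alpha\in A$ and put $T=a_\alpha\cdot Z$. The component of $Z$ orthogonal to $a_\alpha$ is independent of $T$, so

$$\big|\mathbb E[\mathbf e(a_{\alpha'}\cdot Z)\mid T]\big|=\exp\big(-2\pi^2\sigma^2\operatorname{dist}(a_{\alpha'},\mathbb Ra_\alpha)^2\big).$$

Since $a_{\alpha'}-a_\alpha=(\alpha'-\alpha,0)$, the Cauchy–Schwarz inequality gives

$$\operatorname{dist}(a_{\alpha'},\mathbb Ra_\alpha)^2\ge|\alpha'-\alpha|^2\,\frac{R^2}{|a_\alpha|^2}\ge\frac{|\alpha'-\alpha|^2}{d}.$$

It follows that

$$\big|\mathbb E[D(Z)\mid T]-1-\eta_\alpha\cos2\pi T\big|\le\sum_{\alpha'\ne\alpha}R^{-2\pi^2J|\alpha'-\alpha|^2},$$

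which is negligible. Thus the measure $D(y)\Pr\{Z\in dy\}$ has the required projections.

The mass of this measure is negligibly far from 1, and its first moment is negligible. Both facts follow by summing the identities

$$\mathbb E\,\mathbf e(a\cdot Z)=e^{-2\pi^2\sigma^2|a|^2},\qquad|\mathbb E[Z\,\mathbf e(a\cdot Z)]|=2\pi\sigma^2|a|\,e^{-2\pi^2\sigma^2|a|^2}$$

over $a=a_{\alpha'}$, where $|a|^2=|\alpha'|^2+R^2$. Restrict the measure to the ball of radius $B$ and normalize it. Its mean $\mu$ is still negligible. If $\mu\ne0$, mix in a point mass at $-B\mu/|\mu|$ with weight $|\mu|/(B+|\mu|)$. The mean is now zero, and all these changes are negligible in total variation. $\square$

The second lemma converts the oscillations into expected utility.

**Lemma 4.4** *Fix $J\ge3$ and $I=[\frac12-\ell,\frac12+\ell]$ with $0<\ell\le\frac14$. For all large $s$ there are an even integer $m=1/h$, numbers $\Delta,\tau>0$, a $J$-asset market with $K=O(s\log^3s)$ equally likely scenarios and outcomes in $I$, and a strongly $s$-consistent family $(\nu_k)$ with average $\bar\nu$, such that the following hold.*

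*(a) $\Delta=\Omega(s^{-\beta_J}(\log s)^{-5})$ and $\tau=o(\Delta/\sqrt{\log s})$.*

*(b) Let $u$ be as in (2.3). Suppose that $u(t)-\kappa h\,\omega((t-\frac12)/h)$ is affine on $I$ for some $\kappa>0$. Then*

$$\int u\,d\bar\nu\ \ge\ \max_{x\in\mathcal X}\frac1K\sum_ku(\xi_k(x))+\kappa\Delta-\tau .$$

*(c) Some law $\tilde\nu$ on $I$ with density $O(\sqrt{\log s})$ satisfies $\|\bar F_{\bar\nu}-\bar F_{\tilde\nu}\|_\infty\le2\tau$.*

*The constants depend only on $J$ and $\ell$.*

*Proof:* *Step 1: parameters.* Take $A$ from Lemma 4.3. There are signs $\varepsilon_\alpha=\pm1$ and a constant $C_2=C_2(J)$ such that

$$\sup_{|y|\le JB}\Big|\frac1{|A|}\sum_{\alpha\in A}\varepsilon_\alpha\omega(a_\alpha\cdot y)\Big|\le C_2\sqrt{L/R^n}. \tag{4.3}$$

Indeed, the average is $\sqrt dR$-Lipschitz in $y$, and the ball has an $R^{-J}$-net of size $R^{O(1)}$. Lemma A.5, applied to random signs on this net, gives (4.3).

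Put $\eta=1/(C_1L\sqrt s)$ and $R=\lceil(C_3s\log^3s)^{1/n}\rceil$, where $C_3=8(20C_1C_2)^2$. For large $s$ we have $L\asymp\log s$ and $L\le2\log s$. Hence the right side of (4.3) is at most $\eta/20$.

Let $m$ be the least even integer with $m\ell\ge\sqrt dJRB+1$, so that $h\asymp1/(RL)$. Set

$$\Delta=\eta h/20,\qquad\tau=\eta h^{3/2}.$$

Then $\Delta\asymp s^{-\beta_J}(\log s)^{-2-3/n}$, and (a) follows. Since $s\le R^n$, we also have $\tau=\Omega(R^{-(J+1)/2}L^{-5/2})$. Every negligible quantity is therefore $o(\tau)$.

*Step 2: the market.* Put $y(x)=JB\,P(x)$. The image of $\mathcal X$ contains the ball of radius $B$ and lies in the ball of radius $JB$. Let $b_\alpha=0$ if $\varepsilon_\alpha=1$, and $b_\alpha=\frac12$ otherwise. For each $\alpha\in A$, create two scenarios $k=(\alpha,\pm)$ with outcomes

$$\xi_{\alpha,\pm}(x)=\tfrac12\pm h\big(a_\alpha\cdot y(x)+b_\alpha\big)\in I .$$

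These define a market, because affine functions on $\mathcal X$ are linear.

For $S\subseteq A$ with $|S|\le s$, apply Lemma 4.3 with $\eta_\alpha=\eta\,\varepsilon_\alpha\mathbf 1\{\alpha\in S\}$. Let $X_S$ be the random portfolio with $y(X_S)=Y$. Its mean is the barycenter of $\mathcal X$. A set of at most $s$ scenarios involves at most $s$ indices $\alpha$, so these portfolios cover all sets in (2.4).

For $k=(\alpha,\pm)$, let $\nu_k^0$ be the law of $\xi_k(X_{\{\alpha\}})$. Define $\nu_k$ by moving the top mass $\tau$ of $\nu_k^0$ to zero:

$$\bar F_{\nu_k}(t)=(\bar F_{\nu_k^0}(t)-\tau)_+,\qquad0<t\le1 .$$

*Step 3: consistency.* If $\alpha\in S$, the law of $\xi_k(X_S)$ is negligibly far from $\nu_k^0$. Hence $\nu_k\le_1\xi_k(X_S)$, which also implies the relation $\le_2$.

Now let $\alpha\notin S$. Let $\chi_k$ be the Gaussian density with mean $t_k=\frac12\pm hb_\alpha$ and standard deviation $h\sigma|a_\alpha|\asymp L^{-1/2}$. Up to negligible total variation, the law of $\xi_k(X_S)$ has density $\chi_k$, and $\nu_k^0$ has density

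$$\chi_k(y)\big(1+\eta\,\varepsilon_\alpha\cos(2\pi(y-t_k)/h)\big). \tag{4.4}$$

For $t\in[0,1]$, let $f(y)=\min\{(t-y)_+,1\}$. The second derivative of $f\chi_k$ is a measure of total variation $O(L)$. Two integrations by parts against the cosine give

$$\Big|\int(t-y)_+\,\nu_k^0(dy)-\mathbb E(t-\xi_k(X_S))_+\Big|=O(\eta h^2L)+o(\tau)=o(\tau).$$

For $t\ge\frac14$, passing from $\nu_k^0$ to $\nu_k$ raises the integral by at least $\tau/4$. For $t<\frac14$, we have $\mathbb E(t-\xi_k(X_S))_+=0$. Thus $\nu_k\le_2\xi_k(X_S)$, and the family is strongly $s$-consistent.

*Step 4: the values.* The two outcomes with index $\alpha$ always average to $\frac12$. The affine part of $u$ therefore has the same expectation under every portfolio and under the average of the $\nu_k^0$. The remaining part of $u$ contributes $\kappa h\,\varepsilon_\alpha\omega(a_\alpha\cdot y(x))$ in both scenarios.

By (4.3), the average of these contributions is at most $\kappa h\eta/20$ for every portfolio. Under $X_{\{\alpha\}}$, on the other hand,

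$$\mathbb E\big[\varepsilon_\alpha\omega(a_\alpha\cdot Y)\big]=\varepsilon_\alpha\int\omega\,d\mathcal N_\alpha+\eta\int\omega(t)\cos(2\pi t)\,\mathcal N_\alpha(dt)+o(\tau).$$

For integers $j\ne0$, the integral $\int\cos(2\pi jt)\,\mathcal N_\alpha(dt)$ is positive and uniformly negligible. By (4.1), the first term on the right is negligible and the second is at least $\eta/\pi^2$. The expectation is thus at least $\eta/10$ for large $s$. So the average of the $\nu_k^0$ exceeds every portfolio in expected utility by at least $\kappa\Delta$. Passing to $\bar\nu$ costs at most $\tau$ by (2.3), which proves (b).

For (c), restrict each density (4.4) to $I$, normalize it, and average over $k$. $\square$

*Proof:* (Theorem 4.1) The bounds $z_s$ and $z_s^D$ are nonincreasing in $s$, so it suffices to treat large $s$. Apply Lemma 4.4 with $\ell=\frac14$. Since $m$ is even, the function $\underline u$ in (4.2) satisfies (b) with $\kappa=\frac12$. Proposition 2.2 gives $z_s^D\ge z^*+\Delta/2-\tau$, and (a) completes the proof. $\square$

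*Proof:* (Theorem 4.2) Again we may assume that $s$ is large. Let $\pi_r$ be the law on $[0,1]$ with density $rt^{r-1}$. This is the lottery that Hu et al. (2015, Proposition 3.1) use to elicit a moment. For all $u\in\mathfrak U$,

$$\int u\,d\pi_r=1-\int t^r\,du\ge1-c_1. \tag{4.5}$$

*Step 1: an oscillating utility with equality in (4.5).* By irredundancy, some function satisfies all of (2.1) except the moment condition, which it violates. Moving it slightly toward $\hat u$ gives a function $\check u$ that still violates the moment condition. Both $\hat u$ and $\check u$ satisfy the slope bounds and the other auxiliary conditions with a positive margin.

Put $g_0=\frac12(g_1+g_2)(\frac12)$ and $\kappa=\frac14(g_2-g_1)(\frac12)>0$. On $I$, replace the derivatives of both functions by

$$g_0+\kappa\,\omega'((t-\tfrac12)/h).$$

Outside $I$, add to each derivative the constant, of size $O(\ell)$, that restores $u(1)=1$. Each derivative changes by $O(\ell)$ in $L^1$, uniformly in $h$.

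By continuity of $g_1,g_2$ and boundedness of the $\varphi^i$, we can fix $\ell$, depending only on $\mathfrak U$, so that both modified functions satisfy all the other conditions and remain on opposite sides of the moment condition. A convex combination $u_h$ of them meets that condition with equality. Thus $u_h\in\mathfrak U$, it has the form required in Lemma 4.4(b), and $\int u_h\,d\pi_r=1-c_1$.

*Step 2: completing the market.* Apply Lemma 4.4 with this $\ell$. The density of $\pi_r$ is bounded away from zero on $I$. By (c), there is a weight $\rho\asymp(\log s)^{-1/2}$ with $\pi_r-\rho\tilde\nu\ge0$. Choose a finitely supported law $\nu^b$ whose survival function is within $\tau$ of that of $(\pi_r-\rho\tilde\nu)/(1-\rho)$.

Give the scenarios of Lemma 4.4 total probability $\rho$. For each atom $t$ of $\nu^b$, add a scenario of probability $(1-\rho)\nu^b(\{t\})$ in which every asset pays $t$, and assign it the point mass at $t$. The enlarged family is $s$-consistent. Its mixture $\nu=\rho\bar\nu+(1-\rho)\nu^b$ satisfies $\|\bar F_\nu-\bar F_{\pi_r}\|_\infty\le3\tau$. By (2.3) and (4.5),

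$$z_s\ge V(\nu)\ge1-c_1-3\tau .$$

Using $u_h$ in (2.5), together with Lemma 4.4(b), gives

$$z_\infty\le\int u_h\,d\nu-\rho(\kappa\Delta-\tau)\le1-c_1+4\tau-\rho\kappa\Delta .$$

Hence $z_s-z_\infty\ge\rho\kappa\Delta-7\tau$, and Lemma 4.4(a) completes the proof. $\square$

## 5 A Lower Bound for a Growing Number of Assets

We next show that the failure of single-scenario inequalities observed by Hu et al. (2015) can persist for a constant fraction of all scenarios.

**Theorem 5.1** *There are absolute constants $c,C>0$ with the following property. For every $s\ge1$ there are a set $\mathfrak U_m$ and a market with at most $Cs$ assets and at most $Cs$ equally likely scenarios such that $z^*\le\frac12-c/\sqrt s$, while the LP bound of (2.2), $z_{s,N}$ and $z^D_{s,N}$ all converge to $\frac12$ almost surely.*

*Proof:* Let $c_0$ be the constant of Theorem A.2. Let $m=1/h$ be the least even integer with $m\ge2\sqrt s/c_0$. Put $m'=16m^2$ and $n=C_4m'$, where $C_4$ is a large absolute integer. Let $W$ be the $n\times2n$ sign matrix of Theorem A.2. Comparing support functions shows that $\{W\phi/(2n)\mid\|\phi\|_\infty\le1\}$ contains the Euclidean ball of radius $c_0$.

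Use $4n$ assets, write $x=(x',x'')$ with $x',x''\in\mathbb R^{2n}$, and put $y(x)=W(x'-x'')\in[-1,1]^n$. For offsets $b_i\in\{0,\frac12\}$ chosen below, create $2n$ equally likely scenarios

$$\xi_{i,\pm}(x)=\tfrac12\pm\big(y_i(x)/4+hb_i\big).$$

Let $\nu_{i,\pm}$ put mass $\frac12$ on each of the points $\frac12$ and $\frac12\pm2hb_i$, which may coincide.

Let $S$ be a set of at most $s$ indices. The vector $(4hb_i\mathbf 1\{i\in S\})_i$ has norm at most $2h\sqrt s\le c_0$. It therefore equals $W\phi/(2n)$ for some $\phi$ with $\|\phi\|_\infty\le1$. Let $X_S$ take the two values $(\mathbf 1+\phi,\mathbf 1-\phi)/(4n)$ and $(\mathbf 1-\phi,\mathbf 1+\phi)/(4n)$ with equal probabilities. Its mean is the barycenter.

For $i\in S$, the outcome $\xi_{i,\pm}(X_S)$ has law $\nu_{i,\pm}$. For $i\notin S$, it is constant and equals the mean of $\nu_{i,\pm}$. The family is thus strongly $s$-consistent. It is supported on $h\mathbb Z$, where $\underline u(t)=t$, so Proposition 2.2 gives $z_s^D\ge\frac12$.

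Conversely, every LP-feasible point defines a mixture $\nu$ of mean at most $\frac12$, as in Appendix B. Since $\underline u(t)\le t$, we have $V(\nu)\le\frac12$. By (B.1), all three bounds converge to $\frac12$.

It remains to choose the offsets. By (4.2), the robust value of $x$ is $\frac12-\frac12\Psi(y(x))$, where

$$\Psi(y)=\frac1n\sum_i\operatorname{dist}(y_i/4+hb_i,\,h\mathbb Z).$$

Choose the $b_i$ independently and uniformly. For fixed $y$, each summand lies in $[0,h/2]$ and has mean $h/4$. Hoeffding's inequality gives $\Pr\{\Psi(y)<h/8\}\le e^{-n/8}$.

The number of averages of $m'$ signed columns of $W$, with repetition allowed, is at most

$$\binom{4n+m'}{m'}\le(e(4C_4+1))^{m'}<e^{n/8}$$

for large $C_4$. Hence some choice of offsets gives $\Psi\ge h/8$ at all these averages.

Finally, we use Maurey's sampling argument (Pisier (1981)). Drawing $m'$ signed columns with probabilities $x$ shows that some such average $\tilde y$ has $n^{-1}\|\tilde y-y(x)\|_1\le(m')^{-1/2}=h/4$. Therefore $\Psi(y(x))\ge h/16$ for all $x$, and $z^*\le\frac12-h/32$. $\square$

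By Remark 3.3, the size of this gap is optimal up to a factor $O(\sqrt{\log s})$.

## 6 Application to the Portfolio Model

Hu et al. (2015, Section 6) use eight assets and outcomes in $[0,2]$. Their reference marginal utility $g$ is continuous. It is approximately $1.0524\,e^{0.9949(t-1)}$ on $[0,1]$ and $1.0524\,e^{-3(t-1)}$ on $[1,2]$. Their largest utility set is given by

$$0.5\,g\le u'\le2g,\qquad0.9\le\int t\,du\le1,\qquad0.8\le\int t^2du\le1 .$$

Multiply $g$ by $0.6$ on $[0,\frac12]$, by $1.25$ on $[1,2]$, and by the normalizing factor, about $1.04$, in between. The first two moments are then about $0.908$ and $0.987$, so (A2) holds. If $1.25$ is replaced by $1.5$, the middle factor is about $0.84$ and the moments are about $0.950$ and $1.077$. The upper bound on the second moment is therefore irredundant.

After rescaling to $[0,1]$, Theorems 3.2 and 4.2 apply. The worst value of $z_s-z_\infty$ over eight-asset markets is $s^{-2/3}$, up to logarithmic factors. Guaranteeing accuracy $\epsilon$ thus takes cuts that couple about $\epsilon^{-3/2}$ scenarios. This is a worst-case asymptotic statement, and it does not predict the gap for their particular 22 scenarios.

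### 6.1 Concluding Remarks

Under (A1) and (A2), we identified the worst-case strength of scenario cuts for formulation (2.2) in the large-sample limit. For fixed $J\ge3$, the number of scenarios that must be coupled to come within $\epsilon$ of $z_\infty$ is $\epsilon^{-(2-4/J)}$, up to logarithmic factors. A single irredundant upper moment bound is enough to force this rate.

We have not determined the exact logarithmic factors. A fixed utility set with a simple least element may admit a faster rate, since the set in Theorem 4.1 changes with $s$. Our lower bounds also do not cover repeated rounds of disjunctive cuts, or Gomory cuts whose disjunctions involve more than $s$ scenarios.

## A Known Results

**Theorem A.1 (Theorem 3 in the arXiv version of Guédon et al. (2008))** *Let $f_1,\dots,f_n$ be orthonormal on a probability space, with $|f_i|\le1$, and let $1<k<n$. There is a set $A$ of at least $n-k$ indices such that every $f$ in the complex span of $(f_i)_{i\in A}$ satisfies*

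$$\|f\|_2\le C\mu(\log\mu)^{5/2}\|f\|_1,\qquad\mu=\sqrt{(n/k)\log k},$$

*where $C$ is an absolute constant.*

**Theorem A.2 (Litvak et al. (2005))** *There is an absolute constant $c_0>0$ such that, for all large $n$, some $W\in\{-1,1\}^{n\times2n}$ satisfies $\|W^{T}v\|_1\ge2nc_0\|v\|_2$ for all $v\in\mathbb R^n$.*

**Theorem A.3 (Strassen (1965))** *If $\nu\le_1\nu'$, there are $Y\sim\nu$ and $Y'\sim\nu'$ with $Y\le Y'$. If $\nu\le_2\nu'$, there are $Y\sim\nu$ and $Y'\sim\nu'$ with $\mathbb E[Y\mid Y']\le Y'$.*

**Theorem A.4 (Theorems 2.4.1 and 2.7.5 in van der Vaart and Wellner (1996))** *A class of measurable functions with finite $L^1$ bracketing numbers at every accuracy obeys the uniform strong law of large numbers. The monotone functions from $\mathbb R$ to $[0,1]$ form such a class.*

**Lemma A.5 (Hoeffding's maximal inequality)** *Let each of $Z_1,\dots,Z_n$ be a sum of independent centered variables whose squared ranges add up to at most $\varrho^2$. Then $\mathbb E\max_i|Z_i|\le\varrho\sqrt{\log(2n)}$.*

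## B Proof of Proposition 2.1

*Step 1: the objective.* An LP-feasible $q$ defines laws $\nu_k$ on $\{\zeta_1,\dots,\zeta_{N+1}\}$ through $\bar F_{\nu_k}(\zeta_j)=q_{kj}$. The scenario constraint says that $\nu_k$ has mean at most $\xi_k(x)$. Let $\nu=\sum_kp_k\nu_k$, and put

$$\mathcal L=\bar F_\nu+\lambda_0+\sum_{i\ge1}\lambda_i\varphi^i,\qquad H(t,a)=\min\{g_1(t)a,\,g_2(t)a\}.$$

Optimizing (2.2) over $v^\pm$ and $\lambda$ gives $V_N(\nu):=\sup_\lambda\psi_N(\nu,\lambda)$, where $\lambda_i\ge0$ for $i\ge1$ and

$$\psi_N(\nu,\lambda)=\frac1N\sum_jH(\zeta_j,\mathcal L(\zeta_j))-\lambda_0-\sum_{i\ge1}c_i\lambda_i .$$

These formulas make sense for every law $\nu$ on $[0,1]$. Define $\psi$ in the same way, with the average replaced by an integral. The set of densities between $g_1$ and $g_2$ is convex and weak-* compact, so the minimax theorem gives $V(\nu)=\sup_\lambda\psi(\nu,\lambda)$.

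The function $H$ is increasing and $\overline g$-Lipschitz in $a$. For bounded $\lambda$, brackets for $\bar F_\nu$ and a grid for $\lambda$ therefore give brackets for the integrand. By Theorem A.4, $\psi_N\to\psi$ almost surely, uniformly over all $\nu$ and over bounded sets of $\lambda$.

By (A2), $H(t,a)\le a\,\hat u'(t)-\delta|a|$. Hence

$$\psi(\nu,\lambda)\le1-\delta\sum_{i\ge1}\lambda_i-\delta\int_0^1|\mathcal L|\,dt .$$

The right side tends to $-\infty$ as $|\lambda|\to\infty$, uniformly in $\nu$. Choose a radius at which $\psi\le-1$. For large $N$ we have $\psi_N<0$ at that radius, while $\psi_N(\nu,0)\ge0$ and $\psi(\nu,0)\ge0$. By concavity in $\lambda$, both suprema are attained inside that radius. Thus

$$\sup_\nu|V_N(\nu)-V(\nu)|\to0\quad\text{almost surely}. \tag{B.1}$$

Since $V_N$ is monotone with respect to $\le_1$, the value of (2.2) is the supremum of $V_N$ over the outcome laws of portfolios. It therefore converges to $z^*$.

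*Step 2: the cuts.* Let $\mathcal Q_S$ be the projection of the feasible set of (2.2) onto $x$ and $q_S=(q_k)_{k\in S}$. It is compact. It is described by the constraints of the scenarios in $S$ alone, because the other $q_k$ may be set to zero. A point satisfies all $s$-scenario cuts if and only if $(x,q_S)\in\operatorname{conv}\mathcal Q_S$ whenever $|S|\le s$.

In that case, $(x,q_S)$ is the mean of a random point $(X_S,Q)\in\mathcal Q_S$. Then $q_{kj}\le\Pr\{\xi_k(X_S)\ge\zeta_j\}$ for $k\in S$, so the laws of Step 1 are $s$-consistent.

Conversely, let $(\nu_k)$ be $s$-consistent and put $q_{kj}=\bar F_{\nu_k}(\zeta_j)$. By Theorem A.3, for $k\in S$ we can construct $Y_k\sim\nu_k$ with $Y_k\le\xi_k(X_S)$, conditionally independent given $X_S$. The random point $(X_S,(\mathbf 1\{Y_k\ge\zeta_j\})_{k\in S,j})$ lies in $\mathcal Q_S$ and has mean $(\bar x,q_S)$. So $(\bar x,q)$ satisfies all the cuts.

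Thus $z_{s,N}$ is the supremum of $V_N(\sum_kp_k\nu_k)$ over $s$-consistent families, and (B.1) completes the proof. $\square$

## C Proof of Proposition 2.2

Let $N$ be large. For $j=1,\dots,N+1$, choose $(\lambda^{(j)},v^{(j)})$ attaining $V_N(\delta_{\zeta_j})$, where $\delta_t$ is the point mass at $t$. For an LP-feasible $(x,q)$, write the associated mixture as $\sum_j\mu_j(q)\delta_{\zeta_j}$, and set

$$(\lambda(q),v(q))=\sum_j\mu_j(q)\,(\lambda^{(j)},v^{(j)}).$$

This is an affine function of $q$, and it satisfies the remaining constraints of (2.2).

Put $q_{kj}=\bar F_{\nu_k}(\zeta_j)$ and fix $S$ with $|S|\le s$. By Theorem A.3, we can construct $Y_k\sim\nu_k$ with $Y_k\le\xi_k(X_S)$ for $k\in S$, and with $\mathbb E[Y_k\mid X_S]\le\xi_k(X_S)$ for $k\notin S$. Define

$$Q_{kj}=\mathbf 1\{Y_k\ge\zeta_j\}\quad(k\in S),\qquad Q_{kj}=\Pr\{Y_k\ge\zeta_j\mid X_S\}\quad(k\notin S).$$

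Since $\sum_j(\zeta_j-\zeta_{j+1})\mathbf 1\{Y_k\ge\zeta_j\}\le Y_k$, the random point $(X_S,Q,\lambda(Q),v(Q))$ is LP-feasible. It is also integral on $S$. Its mean is $(\bar x,q,\lambda(q),v(q))$, which does not depend on $S$. This mean therefore satisfies every $s$-scenario disjunctive cut.

Its objective value is $\sum_j\mu_j(q)V_N(\delta_{\zeta_j})$. The law $\sum_j\mu_j(q)\delta_{\zeta_j}$ is $\sum_kp_k\nu_k$ rounded down to the sampled grid, whose mesh tends to zero almost surely. By (B.1), $V_N(\delta_t)\to\underline u(t)$ uniformly in $t$. Hence the objective value converges to $\sum_kp_k\int\underline u\,d\nu_k$. $\square$
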